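# How Many Frozen Q-Functions Does Policy Mirror Descent Need? Tight Memory Bounds for Zero-Sum Games and Concave Utilities

Claude

*Autonomous unpublished manuscript*

## Contributions

1. We determine, up to constant factors, how many frozen Q-functions an optimization-free policy update must store to solve zero-sum Markov games and concave-utility MDPs.

   *Context:* Davey et al. (2025) gave a sufficient memory size for one deletion rule in ordinary MDPs. Our lower bound covers all weights, all deletion rules and any number of iterations.

2. We attain this bound with a last-in first-out deletion rule that adds no policy update error.

   *Context:* Davey et al. suggested compressing old Q-functions, and expected this to make the update inexact. Our rule merges them using policy evaluation alone.

3. We prove that keeping the most recent Q-functions is exponentially worse.

   *Context:* The bounded-recall lower bounds of Schneider and Vodrahalli (2024) use rewards that fluctuate by a constant. Ours holds in self-play on a fixed game with almost exact critics.

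## Abstract

The policy of Policy Mirror Descent (PMD) is a softmax of a weighted sum of all past Q-functions. When these are neural networks, the update can be made optimization-free by keeping a finite number $M$ of them frozen in memory. We ask how small $M$ can be in two settings where the sum is needed for stability: zero-sum Markov games and MDPs with a concave utility. For target accuracy $\varepsilon$ and evaluation error $\delta\le\mathrm{poly}(\varepsilon)$, the answer is
$$M=\Theta\Big(1+\frac{\log(1/\varepsilon)}{\log\log(1/\delta)}\Big).$$
The upper bound comes from a nested deletion rule. It runs in polynomial time at polynomial precision, and converges to the regularized solution when evaluation is exact. The lower bound holds even for an algorithm that knows the problem and has unlimited time. In contrast, a sliding window with arbitrary adaptive weights needs $M=\Omega(1/(\varepsilon\log^4(1/\delta)))$ in games. The choice of which Q-function to delete can therefore change the required memory exponentially.

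## 1 Introduction

Penalizing the Kullback-Leibler divergence between successive policies is a standard way to stabilize reinforcement learning. Together with an entropy bonus, it gives Entropy-regularized Policy Mirror Descent (EPMD), whose policy is
$$\pi_{k+1}\propto\exp\Big(\alpha\sum_{i=0}^{k}\beta^i q_{k-i}\Big).\tag{1}$$
Here $q_i$ is the *critic* of $\pi_i$, that is, an estimate of its Q-function. A sum of neural networks is not a network of the same size. One must therefore either fit an actor to Eq. 1, which introduces a new error, or keep the critics. StaQ (Davey et al., 2025) keeps the last $M$ of them. This raises a basic question: **how many critics does an optimization-free update need, and which ones?**

In an ordinary MDP with accurate critics, one is enough, because soft policy iteration converges. This is a special feature of MDPs. In self-play, or when one agent maximizes a concave function of its occupancy measure, the critic reacts to the policy even at the solution. Soft policy iteration can then oscillate, and the sum in Eq. 1 is what restores convergence.

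We answer the question for these two families. At polynomial precision, $\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ critics are necessary and sufficient, while a sliding window needs $\tilde\Omega(1/\varepsilon)$ in games. With exact critics four are enough, at the price of a long running time.

The algorithm rests on one observation. To first order, an average of critics is the critic of the averaged logits, so policy evaluation can itself merge networks. Merging amplifies evaluation errors, and the lower bound shows that no method can avoid this.

## 2 Related Work

**Policy Mirror Descent with stored critics.** The convergence of EPMD in MDPs is well understood (Cen et al., 2022), as is its link to policy iteration on averaged Q-functions (Vieillard et al., 2020; Nanda and Chen, 2026). Abbasi-Yadkori et al. (2019) truncated the sum in their experiments, and Davey et al. (2025) analyzed the truncation. Our model is theirs, with the weights and the deletion rule left free. Scherrer (2014) compares policy iteration schemes by the number of policies they store. All of these works concern ordinary MDPs.

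**Games and concave utilities.** Regularized mirror descent and its extragradient variants solve zero-sum games (Cen et al., 2021; Sokota et al., 2023), assuming that the running sum of critics can be represented. Single Deep CFR (Steinberger, 2019) keeps one network per iteration. Standard methods for concave utilities keep one policy per iteration (Hazan et al., 2019; Zahavy et al., 2021).

**Learning with bounded memory.** Zapechelnyuk (2008) and Schneider and Vodrahalli (2024) study learners that see the last $M$ reward vectors. The latter prove that the optimal regret per round is of order $M^{-1/2}$ against arbitrary rewards. That bound is statistical, and does not apply to nearly exact critics of a fixed problem. Memory lower bounds in convex optimization (Marsden et al., 2022) count bits, so a running sum is cheap in their model. It is precisely the operation that ours excludes.

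**Borrowed techniques.** Our algorithm combines anchored iterations (Halpern, 1967), recursion in the style of reversible pebbling (Bennett, 1989), and continuation in the temperature (McKelvey and Palfrey, 1995). Reducing first-order methods to polynomials is classical; see Azizian et al. (2020) for games. Such arguments bound the degree by the number of iterations, which is unlimited here. We bound the growth of the polynomials near the origin instead. For this we use the grid argument of Ehlich and Zeller (1964) and the idea behind the incomplete polynomials of Lorentz (1977).

## 3 Preliminaries

Let $S$ and $A$ be finite state and action spaces with $|A|\ge2$. Let $P$ be a transition kernel, $\gamma\in[0,1)$ a discount factor, and $H=1/(1-\gamma)$. We regularize with $h(p)=p\cdot\log p+\log|A|\in[0,\log|A|]$. The additive constant shifts the Q-functions and has no effect on policies. We consider two families of problems.

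**Concave-utility MDPs.** Let $\mu^\pi$ be the normalized discounted state-action occupancy of $\pi$ from a fixed initial distribution. The utility $U$ is concave and $C^3$ near the simplex $\Delta(S\times A)$. On the simplex, its partial derivatives of orders one to three lie in $[-1,1]$. We let $Q^\pi_\tau$ be the solution of
$$Q=\nabla U(\mu^\pi)+\gamma P[\pi Q-\tau h(\pi)],$$
and set $\mathrm{Gap}(\pi)=\max_{\pi'}U(\mu^{\pi'})-U(\mu^\pi)$. A linear $U$ gives an ordinary MDP.

**Zero-sum Markov games.** Two players choose $a,a'\in A$, and the second pays $R(s,a,a')\in[-1,1]$ to the first. For $\pi=(\pi_1,\pi_2)$, the regularized value solves
$$V(s)=\pi_1(s)^\top \bar R_s\,\pi_2(s)-\tau h(\pi_1(s))+\tau h(\pi_2(s)),\qquad \bar R_s=(R+\gamma PV)(s,\cdot,\cdot).$$
The Q-function is the pair $Q_\tau^\pi(s)=(\bar R_s\pi_2(s),-\bar R_s^\top\pi_1(s))$. In terms of unregularized values,
$$\mathrm{Gap}(\pi)=\max_s\Big[\max_{\pi_1'}V^{\pi_1',\pi_2}(s)-\min_{\pi_2'}V^{\pi_1,\pi_2'}(s)\Big].$$

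**Finite-memory schemes.** An *$M$-critic scheme* starts with an empty memory and repeats three steps.

- **Policy update step:** choose real weights $c_i$ and play $\pi\propto\exp(\sum_ic_iq_i)$, where the sum is over the stored critics.
- **Evaluation step:** choose $\tau>0$ and receive a critic $q$ with $\|q-Q_\tau^\pi\|_\infty\le\delta$.
- **Deletion step:** keep at most $M$ critics among $q$ and the stored ones.

In a game, each player has its own memory of size $M$, its own weights and its own deletions. All choices may be random, and may depend on the whole history and on the problem itself. The output is the last policy played. A *window scheme* always keeps the $M$ most recent critics. StaQ is a window scheme with geometric weights.

For an inverse temperature $t>0$, the *critic map* is $F_t(x)=Q^\pi_{1/t}$ with $\pi\propto\exp(tx)$. We let $F_0$ be constant, equal to the Q-function of the uniform policy. A fixed point of $F_t$ is the Q-function of a regularized solution. In these terms, EPMD is the iteration $x_{k+1}=\beta x_k+(1-\beta)F_t(x_k)$.

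## 4 Policy Mirror Descent and merging of critics

### 4.1 Affine critic maps

We first consider an affine critic map $F$, for which old critics can be merged at no cost.

**Proposition 4.1** (Exact simulation of EPMD). *Let $F$ be affine, $\beta\in(0,1)$ and $\theta_j=(1-\beta^{2^j})/(1+\beta^{2^j})$. Define*
$$\mathcal E_0=F,\qquad \mathcal E_{j+1}(x)=\mathcal E_j\big((1-\theta_j)x+\theta_j\mathcal E_j(x)\big).$$
*Then the EPMD iterate after $2^m$ steps is $x_{2^m}=\beta^{2^m}x_0+(1-\beta^{2^m})\mathcal E_m(x_0)$.*

All proofs are in the appendix. The vector $\mathcal E_m(x_0)$ is a single output of $F$, yet it equals the weighted average of all $2^m$ critics of EPMD. Computing it takes $2^m$ evaluations, as EPMD does, and only $m$ critics are stored besides $x_0$. The memory behaves like a binary counter: when two critics of the same level meet, the older one is deleted and the newer one moves up a level.

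### 4.2 Nested policy mirror descent

Actual critic maps are not affine, so we lower the temperature slowly to stay in a region where they nearly are. We also replace the base 2 by $N+1$, which saves memory at the expense of precision.

Fix $\varepsilon\in(0,1)$ and an integer $N\ge1$, and set
$$X=\frac{4H\log|A|}{\varepsilon},\qquad Z_0=4H^4X^2,\qquad \beta_j=\frac{Z_j}{1+Z_j},\qquad Z_{j+1}=\frac{\beta_j^NZ_j}{2N+2}.$$
Let $m$ be the least integer with $(2N+2)^{m-1}\ge4Z_0^2$. For $Y_j\sim\mathrm{Binomial}(N,1-\beta_j)$, let $\theta_{j,k}=\Pr(Y_j>k\mid Y_j\ge k)$.

**Algorithm 1** (Nested PMD with $n_r$ rounds).

- $\mathrm{Eval}_0(x)$: play $\pi\propto\exp(tx)$ and return its critic at temperature $1/t$. In a game, do this twice, using the first critic in place of $x$ the second time, and return the second critic.
- $\mathrm{Eval}_{j+1}(x)$: set $q\leftarrow\mathrm{Eval}_j(x)$. For $k=N-1,\dots,0$, set $q\leftarrow\mathrm{Eval}_j\big((1-\theta_{j,k})x+\theta_{j,k}q\big)$. Return $q$.
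- Main loop: let $q$ be the critic of the uniform policy. For $i=1,\dots,n_r$, set $t\leftarrow iX/n_r$ and $q\leftarrow\mathrm{Eval}_m(q)$. Output $\pi\propto\exp(Xq)$.

Every returned value is one unmodified critic. Every argument is a convex combination of stored critics, and is represented by its weights. Each level of the recursion holds one critic, so the memory is a last-in first-out stack.

**Theorem 4.2** (Convergence of nested PMD). *There is an absolute constant $C$ with the following property. Consider any concave-utility MDP or zero-sum Markov game, and let $\delta\le(2^NX)^{-C}$. For a number of rounds that depends only on $H,|A|,\varepsilon$ and $N$, Algorithm 1 stores at most*
$$4+\frac{12\log X}{\log(2N+2)}$$
*critics, makes at most $(2^NX)^C$ evaluations, and outputs a policy with $\mathrm{Gap}(\pi)\le\varepsilon$. If the last round is repeated $k$ more times, then $q$ is within $\max\{2^{-k},(2^NX)^C\delta\}$ of a fixed point of $F_X$ in sup norm.*

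No quantity in the theorem depends on the number of states. Three choices of $N$ are of particular interest.

| $N$ | Stored critics | Evaluations and required $1/\delta$ |
|---|---|---|
| $1$ | $O(\log X)$ | $\mathrm{poly}(X)$ |
| $\lceil\log X\rceil$ | $O(\log X/\log\log X)$ | $\mathrm{poly}(X)$ |
| $\lceil X^{12}\rceil$ | $4$ | $\exp(\mathrm{poly}(X))$ |

The error floor is proportional to $\delta$, so deleting critics adds no floor of its own. The factor $2^N$ is the error amplification of one level. The main point of the proof is that this factor is paid once, and not once per level.

## 5 Lower bounds for finite-memory policy mirror descent

Throughout this section, $\ell=\log(1/\delta)$. The hard problems have one state and $\gamma=0$, so an average of policies is again a policy.

### 5.1 Arbitrary deletion rules

**Theorem 5.1** (Memory lower bound). *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $0<\delta\le\varepsilon\le\varepsilon_0$ and $1\le M\le c\log(1/\varepsilon)/\log\ell$. Each of the two families contains a problem with $\log|A|\le\ell/\varepsilon$, together with a rule for choosing evaluation errors of size at most $\delta$, on which every policy played by any $M$-critic scheme has gap greater than $\varepsilon$. The same holds for every average of the policies played.*

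The problem depends neither on the scheme nor on its running time. The proof has two parts. First, the errors probe the scheme: since policies are bounded, the response to each error must be bounded too. Second, as long as some old critic is retained, the scheme is effectively working with one slot fewer. An induction on the number of slots then shows that each slot improves the accuracy by a factor of at most $\mathrm{poly}(\ell)$.

The two theorems match. For either family, let $M^\star(\varepsilon,\delta)$ be the least memory with which gap $\varepsilon$ can be guaranteed on all problems with $H\le1/\varepsilon$ and $\log|A|\le\ell/\varepsilon$.

**Corollary 5.2** (Optimal memory). *There is an absolute constant $C'$ such that, for all small enough $\varepsilon$ and all $0<\delta\le\varepsilon^{C'}$,*
$$M^\star(\varepsilon,\delta)=\Theta\Big(1+\frac{\log(1/\varepsilon)}{\log\log(1/\delta)}\Big).$$

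### 5.2 Sliding windows

A window scheme cannot retain an old critic, and this makes its limitation much stronger.

**Theorem 5.3** (Window lower bound). *There is an absolute constant $c>0$ with the following property. Let $M\ge1$ and $0<\delta\le\min\{c,1/M\}$. Put $\nu=1$ for games and $\nu=2$ for concave utilities. Each family contains a problem with $\log|A|=O(M^3\ell^3)$, together with a rule for choosing evaluation errors of size at most $\delta$, on which every policy played by any window scheme with memory $M$ satisfies*
$$\mathrm{Gap}(\pi)\ge\frac{c}{M^\nu\ell^4}.$$
*The same holds for every average of the policies played.*

Take $\delta=\varepsilon^{C'}$ for a large constant $C'$. There is then a game on which windows need $\tilde\Omega(1/\varepsilon)$ critics, while Algorithm 1 needs $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$. The weights in Theorem 5.3 are arbitrary, so momentum, optimism and adaptive step sizes cannot close this gap.

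## 6 Conclusion

We determined the memory that an optimization-free policy update needs in zero-sum Markov games and concave-utility MDPs. It is sublogarithmic in $1/\varepsilon$, and it is attained by keeping one critic per time scale. Keeping the most recent critics requires polynomial memory.

The results have limits. The exponent $C$ in Theorem 4.2 is large, we have not tried to optimize it, and we have run no experiments. The algorithm needs accurate critics, so it does not replace the averaging of large random errors that motivates StaQ. The lower bounds use adversarial errors and large action sets, and do not cover methods that fit a separate actor. It remains open whether logarithmic memory is compatible with the optimal number of evaluations.

# Supplementary Materials

## A Proofs

We use two classical inequalities (Borwein and Erdélyi, 1995). Let $p$ be a polynomial of degree at most $D$.

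- **Markov.** On an interval of length $r$, $\max|p'|\le(2D^2/r)\max|p|$.
- **Bernstein.** For complex $z$, $|p(z)|\le(|z|+\sqrt{1+|z|^2})^D\max_{[-1,1]}|p|\le e^{D|z|}\max_{[-1,1]}|p|$.

Both extend to matrix polynomials in the spectral norm, by applying them to $u^*p(z)v$ for unit vectors $u,v$. Unmarked norms are sup norms in A.2–A.3, and Euclidean or spectral norms from A.4 on. All constants hidden in $O(\cdot)$ are absolute.

### A.1 Proof of Proposition 4.1

Let $\mathcal T(x)=\beta x+(1-\beta)F(x)$. We show that $\mathcal T^{2^j}(x)=bx+(1-b)\mathcal E_j(x)$ for all $x$, where $b=\beta^{2^j}$. This holds for $j=0$. Assume it for $j$, and put $y=\mathcal T^{2^j}(x)$. Since $\mathcal E_j$ is affine,
$$\mathcal T^{2^j}(y)=b^2x+(1-b)\big[b\,\mathcal E_j(x)+\mathcal E_j(y)\big]=b^2x+(1-b^2)\,\mathcal E_j\Big(\frac{bx+y}{1+b}\Big).$$
Finally, $(bx+y)/(1+b)=(1-\theta_j)x+\theta_j\mathcal E_j(x)$. ∎

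### A.2 Properties of the critic map

Note that $X\ge\max\{2H,\log|A|,1/\varepsilon\}$.

**Lemma A.1** (Fixed points). *Let $x=F_t(x)$ with $0\le t\le X$, and let $\pi\propto\exp(tx)$. Then $\|x\|\le H$, and $\mathrm{Gap}(\pi)\le2H\log|A|/t$ if $t>0$. The Jacobian $J=DF_t(x)$ is block diagonal, and each block carries a positive semidefinite inner product with*
$$\|v\|_*\le\|v\|,\qquad\|Jv\|\le2XH^2\|v\|_*.$$
*For this inner product, $J$ is self-adjoint and nonpositive for a concave utility, and skew-adjoint for a game.*

*Proof.* The case $t=0$ is immediate, since $J=0$. Otherwise let $\tau=1/t$.

The policy $\pi$ is soft-greedy for its own Q-function. It is therefore optimal in the regularized MDP with reward $\nabla U(\mu^\pi)$, or an equilibrium of the regularized game. Since $h\ge0$ and uniform play has $h=0$, the regularized value lies in $[-H,H]$, and so $\|x\|\le H$.

In a game, removing the regularization lets each player gain at most $H\tau\log|A|$ over the regularized value. For a utility, concavity gives
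$$U(\mu^{\pi'})-U(\mu^\pi)\le\nabla U(\mu^\pi)\cdot(\mu^{\pi'}-\mu^\pi)\le\tau\log|A|.$$
This proves the bound on the gap.

Let a dot denote the derivative with respect to $x$ in a direction $v$. For any vector $f$, we have $\dot\pi(s)\cdot f=t\,\mathrm{Cov}_{\pi(s)}(v(s),f)$. At a fixed point, $Q^\pi_\tau(s)-\tau\nabla h(\pi(s))$ is constant across each player's actions. Hence the terms in $\dot\pi$ cancel when we differentiate the Bellman equations of Section 3.

*Concave utility.* The cancellation gives $Jv=(I-\gamma P\pi)^{-1}\nabla^2U\,\dot\mu(v)$. We use a single block, with $\langle u,v\rangle_*=\mathbb E_{s\sim\mu^\pi}\mathrm{Cov}_{\pi(s)}(u(s),v(s))$. By the policy gradient theorem, for every reward $f$,
$$\dot\mu(u)\cdot f=t\,\langle u,(I-\gamma P\pi)^{-1}f\rangle_*.$$
Thus $\|\dot\mu(u)\|_1\le tH\|u\|_*$, and so $\|Jv\|\le tH^2\|v\|_*$. Taking $f=\nabla^2U\,\dot\mu(v)$ gives $t\langle u,Jv\rangle_*=\dot\mu(u)^\top\nabla^2U\,\dot\mu(v)$, which is symmetric and nonpositive.

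*Game.* The cancellation gives $\dot V=\gamma P_\pi\dot V$, where $P_\pi$ is the state transition matrix of $\pi$. So $\dot V=0$. Let $\Omega_i=\mathrm{diag}(\pi_i(s))-\pi_i(s)\pi_i(s)^\top$. There is one block per state, and it is given by
$$J(v_1,v_2)=t\,(\bar R_s\Omega_2v_2,\,-\bar R_s^\top\Omega_1v_1).$$
This map is skew-adjoint for $\langle u,v\rangle_*=\frac12\sum_iu_i^\top\Omega_iv_i$. The entries of $\bar R_s$ are at most $H$ in absolute value, and $\|\Omega_iv_i\|_1\le\sqrt2\|v\|_*$. This gives the bound on $\|Jv\|$. ∎

Put $K=J$ for a utility and $K=J^2$ for a game, so that $K$ is the Jacobian of the error-free $\mathrm{Eval}_0$. On each block, $K$ is self-adjoint and nonpositive, and $\|Kv\|\le Z_0\|v\|_*$. It therefore acts on the quotient by the null space of $\|\cdot\|_*$, with spectrum in $[-Z_0,0]$. For every polynomial $p$ of degree at most $n$, it follows that
$$\|Kp(K)\|\le Z_0\max_{[-Z_0,0]}|p|,\qquad\|p(K)\|\le(1+2n^2)\max_{[-Z_0,0]}|p|.\tag{2}$$
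The first bound is the spectral theorem. The second follows by applying the first to $(p(z)-p(0))/z$, which is bounded by $\max|p'|$, and using Markov's inequality.

**Lemma A.2** (Solution path). *There are a number $1\le L\le X^{O(1)}$, depending only on $X$, and fixed points $x_t=F_t(x_t)$ for $0\le t\le X$, such that:*

1. *$\|x_t-x_{t'}\|\le L|t-t'|$.*
2. *If $\|u\|,\delta\le1/L$, then $\|\mathrm{Eval}_0(x_t+u)-x_t-Ku\|\le L(\delta+\|u\|^2)$.*
3. *The policy $\pi\propto\exp(Xx)$ has gap at most $\varepsilon/2+L\|x-x_X\|$.*

*Proof.* Measure policies in the norm $\max_s\|\cdot\|_1$, occupancies in $\ell_1$, and values in sup norm. The map $(x,t)\mapsto F_t(x)$ is built from a fixed number of operations. These are the softmax of $tx$, sums, averages against probability vectors, resolvents of norm at most $H$, the map $\nabla U$, and the regularizer
$$\frac{h(\pi(s))}{t}=t\int_0^1\omega\,\mathrm{Var}_{\mathrm{softmax}(\omega tx(s))}(x(s))\,d\omega,$$
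which is smooth at $t=0$. For $\|x\|\le H+1$ and $|t|\le X+1$, each operation and its first two derivatives are bounded by $X^{O(1)}$. The same then holds for $F$, and item 2 follows from Taylor's theorem.

At a fixed point, suppose $u=(I-J)v$. On each block, $\langle v,Jv\rangle_*\le0$ gives $\|v\|_*\le\|u\|$. Hence $\|v\|\le\|u\|+\|Jv\|\le(1+2XH^2)\|u\|$. So $I-J$ has an inverse of norm $X^{O(1)}$ at every fixed point, and all fixed points satisfy $\|x\|\le H$. The implicit function theorem therefore continues the fixed point of $F_0$ to all of $[0,X]$, with derivative at most $X^{O(1)}$. This is item 1.

Item 3 follows from Lemma A.1, since the gap is $O(H^2)$-Lipschitz in $\pi$ and $\pi$ is $X$-Lipschitz in $x$. ∎

### A.3 Proof of Theorem 4.2

We first bound the propagation of errors within one round. Fix $t$ and consider the call $\mathrm{Eval}_m(x_t+u)$. It makes $n=(N+1)^m$ calls to $\mathrm{Eval}_0$. Write the argument of the $i$-th call as $x_t+u_i$ and its output as $x_t+Ku_i+e_i$. This defines $e_i$.

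**Lemma A.3** (Error propagation). *With $W=n(1+2n^2)\,4^N(2N+2)^{2m}$, we have*
$$\|u_i\|\le W\Big(\|u\|+\max_{i'<i}\|e_{i'}\|\Big),\qquad\|\mathrm{Eval}_m(x_t+u)-x_t\|\le\tfrac14\|u\|+W\max_i\|e_i\|.$$

*Proof.* All combinations in the algorithm are convex. After subtracting $x_t$, each argument and each output is therefore a linear combination of $u$ and the earlier $e_i$. The coefficients are polynomials in $K$ of degree at most $n$. By Eq. 2, it is enough to bound them at a scalar $z\in[-Z_0,0]$.

*One level.* Let $f_j=f_j(z)$ be the coefficient of the argument of $\mathrm{Eval}_j$ in its output, so that $f_0=z$. Consider $\mathrm{Eval}_{j+1}$ with centered argument $y$, and label its subcalls $k=N,\dots,0$. Subcall $k$ has argument $y_k$ and output $f_jy_k+\eta_k$, where $\eta_k$ collects the errors made inside it. We have
$$y_N=y,\qquad y_k=(1-\theta_{j,k})y+\theta_{j,k}(f_jy_{k+1}+\eta_{k+1}).$$
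Writing $Y=Y_j$, downward induction on $k$ gives
$$y_k=\mathbb E[f_j^{Y-k}\mid Y\ge k]\,y+\sum_{i>k}\Pr(Y\ge i\mid Y\ge k)\,f_j^{i-k-1}\eta_i,\tag{3}$$
$$f_jy_0+\eta_0=f_j\,\mathbb E[f_j^Y]\,y+\sum_{i\ge0}\Pr(Y\ge i)\,f_j^i\,\eta_i.\tag{4}$$

*Contraction.* Put $\zeta_j=-f_j/Z_j$. Since $(1-\beta_j)Z_j=\beta_j$, Eq. 4 gives $f_{j+1}=f_j\beta_j^N(1-\zeta_j)^N$. Equivalently,
$$\zeta_{j+1}=(2N+2)\,\zeta_j(1-\zeta_j)^N.\tag{5}$$
The maximum of this map on $[0,1]$ is $2(N/(N+1))^N\le1$, so every $\zeta_j$ lies in $[0,1]$. Consequently
$$|f_m(z)/z|\le\beta_{m-1}\le Z_{m-1}\le\frac{Z_0}{(2N+2)^{m-1}}\le\frac1{4Z_0}.$$
By Eq. 2, $\|f_m(K)\|\le1/4$.

*Amplification.* Given $Y\ge k$, the variable $Y-k$ counts the successes after the $k$-th one, so it is stochastically dominated by $Y$. Hence every coefficient in Eq. 3, and every coefficient of an $\eta_i$ in Eq. 4, has absolute value at most
$$\mathbb E\big[\max(1,|f_j|)^Y\big]\le(1+\zeta_j)^N.$$
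Let $a_j=\prod_{i<j}(1+\zeta_i)^N$. By induction on $j$, three bounds hold inside $\mathrm{Eval}_j$:

- its argument enters each $u_i$ with coefficient at most $a_j$;
- each error enters its output with coefficient at most $a_j$;
- each error enters each later $u_i$ with coefficient at most $a_j^2$.

For the third bound, an error from an earlier subcall passes through that subcall's output, then through Eq. 3, and then through the argument of the current subcall. This gives at most $a_j\cdot(1+\zeta_j)^N\cdot a_j\le a_{j+1}^2$.

It remains to show that $a_m\le2^N(2N+2)^m$. Each index with $\zeta_j<1/N$ contributes a factor of at most $e$, so we are done if all indices are of this kind. Otherwise let $j^*<m$ be the last index with $\zeta_{j^*}\ge1/N$. For $j<j^*$ we have $\zeta_j\in(0,1)$, and Eq. 5 gives
$$(1+\zeta_j)^N\le(1-\zeta_j)^{-N}=(2N+2)\,\zeta_j/\zeta_{j+1}.$$
These factors telescope, so
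$$a_m\le N(2N+2)^{j^*}\cdot2^N\cdot e^{m-1-j^*}\le2^N(2N+2)^m.$$
Applying Eq. 2 and summing over at most $n$ errors proves the lemma. ∎

We can now prove the theorem. The choice of $m$ gives $(2N+2)^{m-2}<4Z_0^2\le X^{12}$. Hence $W\le(2^NX)^{O(1)}$.

*Memory.* The algorithm stores one critic in the main loop, one per level, and one inside $\mathrm{Eval}_0$. The total is $m+2\le4+12\log X/\log(2N+2)$.

*One round.* Let $r_0=1/(32LW^3X)$, and suppose that $\|u\|\le r$ for some $r$ with $8LW\delta\le r\le r_0$. We claim that $\|e_i\|\le r/(4W)$ for all $i$. If this holds before call $i$, Lemma A.3 gives $\|u_i\|\le2Wr\le1/L$. Lemma A.2 then gives
$$\|e_i\|\le L\delta+4LW^2r^2\le\frac r{4W},$$
which proves the claim. By Lemma A.3, the output of the round is within $r/2$ of $x_t$.

*All rounds.* Take $n_r=\lceil2LX/r_0\rceil$, and take $C$ large enough that $8LW\delta\le r_0$. The first critic is within $\delta\le r_0/2$ of $x_0$. Each increase of $t$ moves $x_t$ by at most $r_0/2$, and the following round brings the error back to at most $r_0/2$. The final gap is at most $\varepsilon/2+Lr_0\le\varepsilon$. The number of evaluations is at most $1+2nn_r\le(2^NX)^{O(1)}$.

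Each further round at $t=X$ turns an error $r$ into an error of at most $\max\{r,8LW\delta\}/2$. This gives the last claim. ∎

### A.4 Two auxiliary lemmas

**Lemma A.4** (From a grid to a disk). *Let $f$ be a matrix polynomial, $d\ge1$ an integer, and $0<\kappa\le\rho/(50d^2)$. Suppose that $\|f(z)\|\le e^d$ for all complex $|z|\le\rho$, and that $\|f(\lambda)\|\le B$ at all multiples $\lambda\in(0,\rho]$ of $\kappa$. Then*
$$\|f(z)\|\le6B+7e^{-d}\qquad\text{for }|z|\le\rho/(50d^2).$$
*In particular, if $f$ is scalar, $f(0)=1$ and $d\ge4$, then $|f(\lambda)|\ge1/7$ at one of these multiples.*

*Proof.* Let $r=\rho/e$, and let $p$ be the Taylor polynomial of $f$ of degree $2d$. Cauchy's estimates give $\|f-p\|\le e^{-d}$ on $|z|\le r$.

Let $B'$ be the maximum of $\|p\|$ on $[0,r]$. Every point of $[0,r]$ is within $\kappa$ of a grid point in $(0,r]$. Markov's inequality gives $B'\le B+e^{-d}+(8d^2\kappa/r)B'$, and so $B'\le2(B+e^{-d})$.

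Bernstein's inequality for $\omega\mapsto p(r\omega^2)$ gives $\|p(z)\|\le eB'$ for $|z|\le r/(16d^2)$. This disk contains the one in the statement. The last claim follows by taking $z=0$. ∎

**Lemma A.5** (An almost isotropic action set). *Let $d_0\ge2$ and $0<\sigma<1/2$. There is a finite multiset $A$ of unit vectors in $\mathbb R^{d_0}$ with $\log|A|=O(d_0\log(d_0/\sigma))$ whose convex hull contains the ball of radius $1/2$, and which has the following property. For every $v\in\mathbb R^{d_0}$, the mean action of the policy $\pi(a)\propto e^{v\cdot a}$ is within $\sigma$ of $\mathbb Rv$.*

*Proof.* For a small $\kappa>0$, take a maximal $\kappa$-separated subset of the sphere. Each Voronoi cell lies within $\kappa$ of its center and contains the cap of radius $\kappa/4$ around it. The sphere is covered by $(9/\kappa)^{d_0}$ such caps, so each cell has normalized measure $\omega_i\ge(\kappa/9)^{d_0}$.

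Repeat the $i$-th center $\lceil\omega_i(9/\kappa)^{d_0}/\kappa\rceil$ times. The multiplicities are proportional to $\omega_i$ up to a factor $1+\kappa$, and $\log|A|=O(d_0\log(1/\kappa))$. Moreover $\max_av\cdot a\ge(1-\kappa)\|v\|$ for all $v$, which gives the claim on the convex hull.

Suppose $\|v\|\le\kappa^{-1/2}$. Compare $\pi$ with the density proportional to $e^{v\cdot a}$ on the sphere, whose mean lies in $\mathbb Rv$ by symmetry. The probabilities that the two give to a cell agree up to a factor $(1+\kappa)e^{2\sqrt\kappa}$. Their means therefore differ by $O(\sqrt\kappa)$.

Suppose $\|v\|>\kappa^{-1/2}$. The mean $\bar a$ satisfies $v\cdot\bar a\ge\max_av\cdot a-\log|A|$. Hence $\|\bar a-v/\|v\|\|^2\le2\kappa+2\sqrt\kappa\log|A|$.

Taking $\kappa=(\sigma/(C_0d_0))^8$ for a large constant $C_0$ settles both cases. ∎

### A.5 The hard problems

Both lower bounds use the following construction.

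**The problem.** Let $\mathcal G\subset[-1,1]$ be a finite grid containing $0$, with $\mathcal G\subset[0,1]$ for a utility. Let $n=2M+1$ for a game and $n=M+1$ for a utility. Put $\sigma=\delta/\sqrt{|\mathcal G|}$.

The space $\mathbb R^{d_0}$ consists of one block of dimension $n+2$ for each $\lambda\in\mathcal G$. The matrix $\Lambda$ multiplies block $\lambda$ by $\lambda$. Fix a target $w$ of norm $1/2$, with blocks $w_\lambda$, and take $A$ from Lemma A.5. With one state and $\gamma=0$, define
$$R(a,a')=\tfrac12\,a^\top\Lambda(a'-w),\qquad U(\pi)=-\tfrac14(\bar y-w)^\top\Lambda(\bar y-w).$$
Here $\bar y=\sum_a\pi(a)a$ is the mean action of the agent. In the game, $\bar x$ and $\bar y$ denote the mean actions of the first and second player. Both problems satisfy the bounds of Section 3.

Some policy has mean $w$. So the gap is at least $\frac14\|\Lambda(\bar y-w)\|$ in the game, and equals $-U(\pi)$ for the utility. Since $\|\bar y-w\|\le3/2$, in both cases
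$$\mathrm{Gap}\ge\tfrac16\,\lambda\,\|\bar y_\lambda-w_\lambda\|^2\qquad\text{for every positive }\lambda\in\mathcal G.\tag{6}$$

**The errors.** Every critic will have the form $a\mapsto\pm\frac12g\cdot a+\text{const}$, with the sign and constant of the exact Q-function. We identify the critic with the vector $g$. The exact vector is $\Lambda(\bar y-w)$ for the first player or the single agent, and $\Lambda\bar x$ for the second player.

We keep track of $n$ slots. Slot 0 holds $w$ and is never overwritten. Each player owns $M$ further slots. Initially these hold dummy vectors whose components in each block have norm $\sigma$ and are orthogonal to each other and to $w_\lambda$. A deleted critic stays in its slot, unused, until a retained new critic overwrites it.

At iteration $k$, let $x_k$ and $y_k$ be the orthogonal projections of the mean actions onto the span of the respective player's stored vectors. They have norm at most 1. By Lemma A.5, they are within $\sigma$ of the mean actions. We return
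$$\Lambda(y_k-w)+\xi\qquad\text{and, in the game,}\qquad\Lambda x_k+\xi'.$$
In every block, $\xi$ and $\xi'$ are chosen with norm $\sigma$, orthogonal to each other and to the contents of all $n$ slots. This is possible in dimension $n+2$. The evaluation error is at most $\frac12(\sigma+\delta)\le\delta$, and every slot holds a vector of norm at most 2.

**Transfer matrices.** Fix any run of any scheme. Let $c_k\in\mathbb R^n$ be the coefficients of $y_k$ on the slots, with zeros on slot 0 and on the slots that are not used. In block $\lambda=0$, the slots $1,\dots,n-1$ always hold orthogonal vectors of norm $\sigma$. Therefore
$$\|c_k\|\le1/\sigma,\tag{7}$$
and the same bound holds for the coefficients of $x_k$.

Let the rows of $G_k(\lambda)$ be the block-$\lambda$ components of the slots at iteration $k$. Then
$$G_{k+1}(\lambda)=(D_k+\lambda C_k)\,G_k(\lambda)+\Xi_k(\lambda).$$
Here $D_k$ is diagonal, with entry 0 on the overwritten slots and 1 elsewhere. For an overwritten slot, the row of $C_k$ lists the coefficients of $y_k-w$ or of $x_k$, and the row of $\Xi_k$ is the noise. Their other rows vanish. The matrices $D_k$ and $C_k$ do not depend on $\lambda$. For $j\le k$ and complex $z$, define
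$$T_{k,j}(z)=(D_{k-1}+zC_{k-1})\cdots(D_j+zC_j),\qquad T_{j,j}=I.$$

By the orthogonality of the noise, the Gram matrices $\Sigma_k=G_kG_k^\top$ satisfy, at every $\lambda\in\mathcal G$,
$$\Sigma_k=T_{k,j}\Sigma_jT_{k,j}^\top+\sigma^2\sum_{i=j}^{k-1}T_{k,i+1}(I-D_i)T_{k,i+1}^\top,\qquad\Sigma_k\preceq4nI.\tag{8}$$
This identity holds along the given run, however the scheme made its choices.

**The residual polynomial.** Let $\mathbf e_0$ be the basis vector of slot 0, and put $\varphi_k(z)=1-c_k^\top T_{k,0}(z)\mathbf e_0$. Since $T_{k,0}(0)$ is diagonal, $\varphi_k(0)=1$. All noise and dummy vectors are orthogonal to $w_\lambda$, so
$$(w-y_k)_\lambda\cdot w_\lambda=\varphi_k(\lambda)\|w_\lambda\|^2.$$

For an average of policies played, let $\varphi$ be the same average of the $\varphi_k$. Then $\varphi(0)=1$ and $\|\bar y_\lambda-w_\lambda\|\ge|\varphi(\lambda)|\,\|w_\lambda\|-\sigma$. By Eq. 6, for positive $\lambda\in\mathcal G$,
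$$|\varphi(\lambda)|\ge\tfrac17\ \text{ and }\ \sigma\le\tfrac1{14}\|w_\lambda\|\quad\Longrightarrow\quad\mathrm{Gap}\ge\frac{\lambda\|w_\lambda\|^2}{1200}.\tag{9}$$
By Lemma A.4, it remains to bound $\varphi_k$ on a disk around the origin, uniformly in $k$.

### A.6 Proof of Theorem 5.1

Let $\Gamma=\lfloor\varepsilon^{-1/2}/100\rfloor$ and $\mathcal G=\{i/\Gamma:0\le i\le\Gamma\}$. Choose $w$ with $\|w_\lambda\|^2=1/(4(\Gamma+1))$ for all $\lambda$. For small $c$ and $\varepsilon_0$, we have $n\le3\ell$ and $\delta^{3/2}\le\sigma\le\|w_\lambda\|/14$. Moreover, $d_0=O(\varepsilon^{-1/2}\log(1/\varepsilon))$, so $\log|A|\le\ell/\varepsilon$.

**A bound on the grid.** Order the rows of $G_j(\lambda)$ by their time of creation, starting with $w_\lambda$ and breaking ties arbitrarily. The noise component of a row is orthogonal to all earlier rows and to the rest of that row. Each row is thus at distance at least $\sigma$ from the span of the earlier ones, and $\det\Sigma_j\ge\sigma^{2n}$.

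The smallest eigenvalue of $\Sigma_j$ is therefore at least $\sigma^{2n}/(4n)^{n-1}$. By Eq. 8,
$$\|T_{k,j}(\lambda)\|\le(2\sqrt n/\sigma)^n\le B:=e^b,\qquad b=\lceil6\ell^2\rceil,\tag{10}$$
for all $j\le k$ and all $\lambda\in\mathcal G$. Taking $\lambda=1$ and $k=j+1$ shows that $\|D_j+zC_j\|\le B+2$ for $|z|\le1$.

Set $d=6b^2$ and $\rho_s=(2500\,e\,d^4)^{-s}$. For small $c$ and $\varepsilon_0$,
$$\frac{\rho_n}{50d^2}\ge\ell^{-O(M)}\ge\varepsilon^{1/3}\ge\frac1\Gamma.$$
So Lemma A.4 applies with $\kappa=1/\Gamma$ at every radius in $[\rho_n,1]$. Combined with Eq. 10, it gives the following implication for each such radius $\rho$:
$$\|T_{k,j}\|\le e^d\text{ on }|z|\le\rho\quad\Longrightarrow\quad\|T_{k,j}\|\le7B\text{ on }|z|\le\rho/(50d^2).\tag{11}$$

**Claim.** *If at most $s\le n$ distinct slots are overwritten during iterations $j,\dots,k-1$, then $\|T_{k,j}(z)\|\le7B$ for $|z|\le\rho_s$.*

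For $s=0$, the matrix is the identity. Assume the claim for $s-1$, and suppose that the set $\mathcal I$ of overwritten slots has exactly $s$ elements.

Cut the iterations into consecutive *epochs*. An epoch ends as soon as every slot in $\mathcal I$ has been overwritten since it began. The last epoch may be incomplete, in which case it overwrites at most $s-1$ slots. The same is true of a complete epoch without its last iteration. By induction, the transfer matrix of any epoch has norm at most $7B(B+2)\le B^3$ on $|z|\le\rho_{s-1}$.

Form *full groups* of $2b$ consecutive complete epochs, followed by one final group of at most $2b$ epochs. Each group has norm at most $B^{6b}=e^d$ on $|z|\le\rho_{s-1}$. By Eq. 11, it has norm at most $7B$ on $|z|\le\rho':=\rho_{s-1}/(50d^2)$.

List the slots outside $\mathcal I$ first. All of these transfer matrices then have the form
$$\begin{pmatrix}I&0\\V(z)&\tilde T(z)\end{pmatrix}.$$
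For a complete epoch $\tilde T(0)=0$, because every slot in $\mathcal I$ is overwritten. For a full group, $\tilde T$ therefore vanishes to order at least $2b$ at the origin. The Schwarz lemma gives
$$\|\tilde T(z)\|\le7Be^{-2b}\le\tfrac12\qquad\text{for }|z|\le\rho'/e.$$

On this disk, consider a product of any number of full groups. Its lower-left block is bounded by the geometric series $7B\sum_i2^{-i}=14B$, so the product has norm at most $15B$. Including the final group, $\|T_{k,j}\|\le105B^2\le e^d$. By Eq. 11, $\|T_{k,j}\|\le7B$ on the disk of radius $\rho'/(50ed^2)=\rho_s$. This proves the claim.

**Conclusion.** By the claim and Eq. 7, $|\varphi_k(z)|\le1+7B/\sigma\le e^d$ for $|z|\le\rho_n$ and every $k$. The same bound holds for any average $\varphi$. Lemma A.4 gives a grid point $\lambda\ge1/\Gamma$ with $|\varphi(\lambda)|\ge1/7$. By Eq. 9,
$$\mathrm{Gap}\ge\frac1{4800\,\Gamma(\Gamma+1)}\ge\frac1{9600\,\Gamma^2}>\varepsilon.\qquad∎$$

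### A.7 Proof of Corollary 5.2

On the problems considered, $X\le4\ell/\varepsilon^3$. Take $N=\lfloor\ell/(2C)\rfloor$ and $C'=12C$. For small $\varepsilon$, we have $C\log X\le\ell/2$, and hence $(2^NX)^C\le1/\delta$. Theorem 4.2 then gives memory $O(1+\log(1/\varepsilon)/\log\ell)$.

The lower bound follows from Theorem 5.1, together with the fact that a scheme without critics can only play uniformly. ∎

### A.8 Proof of Theorem 5.3

Set
$$p=\lceil8\ell\rceil,\quad d=\lceil27\ell\rceil,\quad\Gamma=4p^2M^2,\quad\rho=(e^2M)^{-\nu},\quad\kappa=\frac{\rho}{50d^2}.$$
Let $\mathcal G$ be the union of $\{(i/\Gamma)^\nu:|i|\le\Gamma\}$ and $\{i\kappa:1\le i\le50d^2\}$. Choose $\|w_\lambda\|^2=1/(200d^2)$ on the second set, and $w_\lambda=0$ elsewhere.

For small $c$, we have $|\mathcal G|\le\delta^{-3}$, and so $\sigma\ge\delta^{5/2}$. On the second set, $\sigma\le\|w_\lambda\|/14$. Also $d_0=O(M^3\ell^2)$, which gives $\log|A|=O(M^3\ell^3)$.

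**A bound on the grid.** A tilde denotes the restriction of a matrix to the slots $1,\dots,n-1$. A window scheme overwrites each player's slots cyclically, so any product of $M$ consecutive matrices $\tilde D_i$ is zero. Expanding the product according to the earliest factor $z\tilde C_i$ gives
$$\tilde T_{k,j}(z)=\tilde D_{k-1}\cdots\tilde D_j+\sum_{i=j}^{k-1}\tilde T_{k,i+1}(z)\,(I-\tilde D_i)\,z\tilde C_i\,\tilde D_{i-1}\cdots\tilde D_j.$$
At most $M$ terms of the sum are nonzero. On $\mathcal G$, Eq. 8 gives $\|\tilde T_{k,i+1}(I-\tilde D_i)\|\le2\sqrt n/\sigma$. Eq. 7 gives $\|\tilde C_i\|\le2/\sigma$. Hence
$$\|\tilde T_{k,j}(\lambda)\|\le1+4M\sqrt n/\sigma^2\le B:=\delta^{-7}\qquad\text{for }\lambda\in\mathcal G.$$

**A bound on a disk.** Let $k-j\le pM$. The polynomial $\omega\mapsto\tilde T_{k,j}(\omega^\nu)$ has degree at most $\nu pM\le\sqrt\Gamma$, and is bounded by $B$ at the points $i/\Gamma$. Every point of $[-1,1]$ is within $1/(2\Gamma)$ of such a point. By Markov's inequality, the polynomial is bounded by $2B$ on $[-1,1]$. By Bernstein's inequality, it is bounded by $2Be^{\nu p}$ for $|\omega|\le1/M$.

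If $k-j=pM$, then $\tilde T_{k,j}$ is a product of $p$ matrices that vanish at $z=0$. It therefore vanishes to order at least $\nu p$ in $\omega$. By the Schwarz lemma, for $|\omega|\le e^{-2}/M$ its norm is at most $2Be^{-\nu p}\le2\delta\le1/2$.

Splitting an arbitrary interval into pieces of length $pM$ now gives, for all $j\le k$,
$$\|\tilde T_{k,j}(z)\|\le2Be^{2p}\,2^{-\lfloor(k-j)/(pM)\rfloor}\qquad\text{for }|z|\le\rho.$$

**Conclusion.** The entries of $T_{k,0}(z)\mathbf e_0$ outside slot 0 form the vector $\sum_{i<k}\tilde T_{k,i+1}(z)\,z\,v_i$. Here $v_i$ is the corresponding part of $C_i\mathbf e_0$, and $\|v_i\|\le1$. With Eq. 7, this gives
$$|\varphi_k(z)|\le1+4pMBe^{2p}/\sigma\le\delta^{-27}\le e^d$$
for $|z|\le\rho$ and every $k$. The same bound holds for any average $\varphi$.

Lemma A.4 gives a point $\lambda=i\kappa$ with $1\le i\le50d^2$ and $|\varphi(\lambda)|\ge1/7$. By Eq. 9,
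$$\mathrm{Gap}\ge\frac{\kappa}{1200\cdot200\,d^2}\ge\frac{c}{M^\nu\ell^4}$$
for a small enough absolute constant $c$. ∎
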